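# The Cost of Hyperintensional Identity: Two-Variable Reasoning about Knowledge and Justifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Genco's quantified logic of knowledge and justifications, identity varies from state to state, and exchanging identicals inside a justification requires evidence for their identity. We determine what this costs for sentences with two variables, no individual constants and no trust operator. If knowledge is applied only to formulae with at most one free variable, satisfiability is 3EXPTIME-complete. Without justifications it is 2NEXPTIME-complete, whereas the corresponding problem for ordinary identity is NEXPTIME-complete. With justifications, admitting the single further formula $\mathrm K_a\,x\doteq y$ makes satisfiability undecidable. The bounds rest on a result about classical two-variable logic with a chain of equivalence relations, each a congruence for its own predicates. This logic is 2NEXPTIME-complete with one such relation above equality, and 3EXPTIME-complete with two or more.

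**Keywords:** epistemic logic, justification logic, contingent identity, hyperintensionality, two-variable logic, complexity.

## 1 Introduction

An auditor is handed a catalogue of online services. Two entries may run the same program. There may also be a certificate saying that they do, and the auditor may or may not know that they do. Each of these facts licenses different inferences. Sameness lets her transfer the behaviour of one entry to the other, while a certificate of sameness also lets her transfer the certificates of that behaviour. Suppose that she now has to check whether a list of requirements on the catalogue is consistent, and that no requirement compares more than two entries at a time. Does keeping these kinds of sameness apart make her task harder?

Genco [8] introduced a logic that draws exactly these distinctions, as a basis for a theory of computational trust. It has no terms for intensions and no non-rigid designators. Identity is a state-dependent congruence, and a dedicated rule exchanges terms inside a justification when their identity is justified. One of the stated merits of this design is its simplicity compared with richer intensional systems.

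We ask how far the completeness theorem of [8] can be improved to a decision procedure. Classical logic is already undecidable with three variables, and quantified S5 with two [12]. The natural candidate is therefore the *monodic* two-variable fragment, in which knowledge is applied only to formulae with at most one free variable [16]. With ordinary identity, this fragment of multi-agent S5 has NEXPTIME-complete satisfiability, even with non-rigid constants, definite descriptions and counting [2].

For Genco's logic we obtain the following classification. It concerns two-variable sentences without individual constants or the trust operator. The first line is due to Grädel, Kolaitis and Vardi [9].

| Operators allowed | Satisfiability |
|---|---|
| none | NEXPTIME-complete |
| monodic knowledge | 2NEXPTIME-complete |
| unnested justifications | 2NEXPTIME-complete |
| arbitrary justifications, with or without monodic knowledge | 3EXPTIME-complete |
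| justifications, monodic knowledge and $\mathrm K_a\,x\doteq y$ | undecidable |

The simpler treatment of identity is thus provably the more expensive one. Moreover, decidability does not extend to the statement that an agent knows two things to be identical. It also follows, with no complexity-theoretic assumption, that every sound and complete calculus with efficiently checkable proofs needs proofs of doubly exponential length on the decidable fragment.

The cause is that each state carries three nested equivalence relations, each a congruence for its own binary predicates. Nested equivalences alone do not raise the complexity of two-variable logic [7]. We show that congruences do, and that the growth stops at 3EXPTIME however long the chain is. Earlier work, and the techniques we take from it, are discussed in Section 5.1.

**Structure of the Article.** Section 2 recalls the logic. Section 3 isolates its three notions of identity. Section 4 proves the lower and upper bounds. Section 5 reviews related work, proves undecidability, and classifies the fragments built from iterated knowledge of atomic facts. Three longer proofs are in the Appendix.

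## 2 The Logic

### 2.1 The Language

The terms of [8] are built from variables by application $jk$, abstraction $\lambda x.j$ and the proof checker $!j$. The formulae are
$$A::=\bot\mid t\doteq s\mid P(t_1,\dots,t_n)\mid A\to A\mid A\wedge A\mid\forall x.A\mid \mathrm K_aA\mid j:A .$$
As in [8], the term $j$ in $j:A$ is an index, which quantifiers and substitutions do not touch. We identify formulae that differ only in the names of quantified variables, and substitutions avoid capture. We call $\mathrm K_a$ and $j:$ *operators*.

**Definition 1.** A *two-variable sentence* is a closed formula whose predicates are unary or binary, and in which only $x$ and $y$ are quantified or occur as arguments. It is *monodic* if each subformula $\mathrm K_aA$ has at most one free variable. The set of monodic two-variable sentences is $\mathsf M^2$.

No restriction is placed on the subformulae $j:A$, on justification terms, or on the number of agents.

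An occurrence of an argument in a formula is *shielded* if it lies in the scope of an operator, and *exposed* otherwise.

### 2.2 The Semantics

In the models of [8], every object is rigidly denoted by a term, and evidence is closed under exchanging terms with the same denotation. We may therefore replace argument terms by their denotations. A *$U$-sentence* is a closed formula whose arguments are bound variables or elements of $U$, called *parameters*.

**Definition 2.** A *model* consists of a non-empty set of states, a non-empty countable domain $U$, an equivalence relation $R_a$ on states for each agent, and a preorder $R_\gamma$ on states. Each state $w$ interprets $\doteq$ by an equivalence relation on $U$, and the predicates by relations invariant under it. It also assigns to each term $j$ a set $\mathcal E_w(j)$ of $U$-sentences, subject to the following conditions.

- **(E1)** If $A\to B\in\mathcal E_w(j)$ and $A\in\mathcal E_w(k)$, then $B\in\mathcal E_w(jk)$.
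- **(E2)** If $A\in\mathcal E_w(j)$, then $j:A\in\mathcal E_w(!j)$.
- **(E3)** If $u\doteq v$ or $v\doteq u$ belongs to some $\mathcal E_w(k)$, then each $\mathcal E_w(j)$ is closed under replacing exposed occurrences of $u$ by $v$.
- **(E4)** If $wR_\gamma w'$, then $\mathcal E_w(j)\subseteq\mathcal E_{w'}(j)$.

Truth is classical at each state, with quantifiers ranging over $U$. We have $w\Vdash \mathrm K_aA$ iff $A$ holds at all $R_a$-successors of $w$. We have $w\Vdash j:A$ iff $A\in\mathcal E_w(j)$ and $A$ holds at all $R_\gamma$-successors of $w$.

We work with this semantics directly and do not use the completeness theorem of [8].

## 3 Three Grains of Identity

Let *justified identity* $\approx_w$ be the least equivalence relation on $U$ containing all pairs $(u,v)$ such that $w\Vdash k:u\doteq v$ for some $k$.

**Lemma 1.** *Let $w$ be a state.*

1. *If $u\approx_wv$, then $w\Vdash u\doteq v$.*
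2. *The truth value of $j:A$ at $w$ is unchanged when an exposed occurrence of a parameter in $A$ is replaced by an $\approx_w$-equivalent parameter.*
3. *If $w\Vdash\forall x.\,e:x\doteq x$ for a term $e$, then $e:x\doteq y$ defines $\approx_w$ at $w$.*

*Proof.* Item 1 follows from the reflexivity of $R_\gamma$. For item 2 it suffices to treat a pair with $w\Vdash k:u\doteq v$. Let $A'$ result from $A$ by the replacement. Every $R_\gamma$-successor of $w$ verifies $u\doteq v$, so by induction on $A$ it gives $A$ and $A'$ the same value. By (E3), $A\in\mathcal E_w(j)$ iff $A'\in\mathcal E_w(j)$. Item 3 follows by applying item 2 to $e:u\doteq u$. ∎

Thus $P(x,y)$ respects $\doteq$, and $e:P(x,y)$ respects the finer relation $\approx_w$. The formulae $e:e:P(x)$ and $\mathrm K_aP(x)$ need respect neither. The next definition describes this situation classically.

**Definition 3.** A *layered signature of height $h$* is a finite set of unary and binary predicates, each with a *level* in $\{1,\dots,h\}$. It includes a binary predicate $\equiv_\ell$ of each level $\ell$. In a *layered structure*:

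- $\equiv_1\ \subseteq\dots\subseteq\ \equiv_h$ are equivalence relations, and $\equiv_1$ is equality;
- each predicate of level $\ell$ is invariant under $\equiv_\ell$ in each argument.

If $h\ge2$, some binary predicates of level 1 other than $\equiv_1$ may be declared *one-sided*. These must be invariant under $\equiv_2$ in one designated argument, which without loss of generality is the second.

We let $\equiv_{h+1}$ be the total relation, and we call the classes of $\equiv_\ell$ the *$\ell$-classes*. A *layered sentence* is a classical two-variable sentence over such a signature, interpreted over layered structures. One-sided predicates account for formulae such as $j:(P(x)\wedge k:Q(y))$, which respects justified identity in $x$ only.

## 4 Lower and Upper Bounds

We write $\exp_2(n)=2^{2^n}$ and $\exp_3(n)=2^{\exp_2(n)}$. Hardness refers to polynomial-time many-one reductions.

### 4.1 The Lower Bounds

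Call a layered sentence *simple* if it uses no binary predicate of level 1, and so in particular does not use $\equiv_1$.

**Lemma 2.** *Satisfiability of simple sentences is 2NEXPTIME-hard for height 2 and 3EXPTIME-hard for height 3.*

*Proof.* Let $T=\exp_2(n)$.

*Counters.* Use $n$ unary predicates of level 1 to give each element an address $\mathrm{ad}(x)<2^n$, and one more to give it a bit $\mathrm{bit}(x)$. Use $n$ binary predicates of level 2 to give each pair a pointer $d(x,y)<2^n$. Let $\mathit{Eq}$ and $\mathit{Suc}$ be binary of level 2. We require
$$\forall x\exists y\,\bigl(x\equiv_2y\wedge \mathrm{ad}(y)=\mathrm{ad}(x)+1 \bmod 2^n\bigr).$$
For all $x,y$ with the same address $i$, we require the following, where $d=d(x,y)$.

- If $x\equiv_2y$ or $\mathit{Eq}(x,y)$, then the two bits are equal.
- If $\neg\mathit{Eq}(x,y)$ and $i=d$, then the two bits differ.
- If $\mathit{Suc}(x,y)$, then $\neg\mathit{Eq}(x,y)$, and the pair $(\mathrm{bit}(x),\mathrm{bit}(y))$ is $(1,0)$ when $i<d$, is $(0,1)$ when $i=d<2^n-1$, and has equal entries when $i>d$.

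These conditions can be written in length polynomial in $n$. Each 2-class contains all addresses and has one bit for each. It thus encodes a number below $T$, which we denote by $\nu(u)$ for $u$ in the class.

The values of $\mathit{Eq}$, $\mathit{Suc}$ and $d$ depend only on the two classes, so the conditions apply to all addresses with the same pointer. Hence
$$\mathit{Eq}(u,v)\iff\nu(u)=\nu(v),\qquad \mathit{Suc}(u,v)\implies\nu(v)=\nu(u)+1\bmod T .$$
Conversely, any assignment of numbers to classes of size $2^n$ can be expanded to satisfy the conditions, with $\mathit{Suc}$ holding exactly at the successor pairs. For this, let $d$ point to the most significant position at which the two numbers differ, if there is one.

*Height 2.* For a suitable fixed set of tiles, the following problem is 2NEXPTIME-hard [4, Section 6.1]: given $n$ in unary and a row of tiles $t_0\dots t_{p-1}$, does the torus $\mathbb Z_T^2$ have a tiling containing that row?

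Take two counters with shared addresses. Put $H=\mathit{Suc}^1\wedge\mathit{Eq}^2$ and $V=\mathit{Eq}^1\wedge\mathit{Suc}^2$. With unary predicates of level 2 for the tiles and for markers $M_0,\dots,M_{p-1}$, state the following.

- Every element has exactly one tile, an $H$-successor and a $V$-successor.
- Elements related by $\mathit{Eq}^1\wedge\mathit{Eq}^2$ have the same tile.
- Elements related by $H$ or $V$ have tiles that match in that direction.
- Some element satisfies $M_0$, and elements satisfying $M_i$ have tile $t_i$.
- For $i<p-1$, $M_i(x)\wedge H(x,y)$ implies $M_{i+1}(y)$.

In a model, every pair of coordinates occurs and has a unique tile, and these tiles form a tiling of the required kind. Conversely, such a tiling gives a model with one 2-class for each point of the torus.

*Height 3.* Alternating doubly exponential space equals 3EXPTIME [5]. Fix an alternating machine for a complete problem, in which all computations halt and each non-halting configuration has two successors. Given an input, choose $n$ polynomial in its length so that the machine uses fewer than $T$ cells.

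Write configurations as cyclic words of length $T$ over an alphabet $\Gamma$, recording the state in the scanned cell. The two successors are then given by local rules $\delta_0,\delta_1:\Gamma^3\to\Gamma$. Let the initial configuration be $t_0\dots t_{p-1}$ followed by blanks.

The 3-classes will be configurations and the 2-classes will be cells. Unary predicates of level 2 give each cell exactly one window $(l,c,r)\in\Gamma^3$, and provide markers $M_0,\dots,M_{p-1}$. We also use binary predicates $N_0,N_1$ and a unary predicate $I$, all of level 3. State the following.

1. Every element has a $\mathit{Suc}$-successor in its own 3-class.
2. Within a 3-class, $\mathit{Eq}(x,y)$ implies equal windows, and $\mathit{Suc}(x,y)$ implies $c(x)=l(y)$ and $r(x)=c(y)$.
3. $N_i(x,y)\wedge\mathit{Eq}(x,y)$ implies $c(y)=\delta_i(l(x),c(x),r(x))$.
4. No $c(x)$ records a rejecting state. If $c(x)$ records a universal state, then $\exists yN_i(x,y)$ holds for both $i$. If it records an existential state, this holds for some $i$.
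5. Some element satisfies $I\wedge M_0$. Any two elements satisfying the same $M_i$ are related by $\mathit{Eq}$. Within a 3-class, $M_i(x)\wedge\mathit{Suc}(x,y)$ implies $M_{i+1}(y)$ for $i<p-1$.
6. $M_i(x)$ implies $c(x)=t_i$. If $I(x)$ holds and no marker does, then $c(x)$ is blank.

By 1 and 2, each 3-class encodes a cyclic word with correct windows. By 5 and 6, some class encodes a rotation of the initial configuration. Since $N_i$ has level 3, condition 3 applies to all cells of two related classes, so the second encodes the $i$-th successor of the first. By 4 and induction on the height of the computation tree, the machine accepts from every reachable configuration that is encoded up to rotation. In particular, it accepts the input.

Conversely, suppose that the machine accepts. Take one 3-class, made of $T$ cells, for each reachable configuration from which it accepts. Interpret $N_i$ as the $i$-th successor relation. Put $I$ and the markers on the initial configuration only. All the conditions then hold. ∎

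We now transfer these bounds to Genco's logic. Fix a variable $e$, to be used as a justification term. The table gives the translation of each kind of atom. For level 1, either option may be used throughout.

| Atom | Height 2 | Height 3 |
|---|---|---|
| $x\equiv_3y$ | | $x\doteq y$ |
| other $A$ of level 3 | | $A$ |
| $x\equiv_2y$ | $x\doteq y$ | $e:x\doteq y$ |
| other $A$ of level 2 | $A$ | $e:A$ |
| $P(x)$ of level 1 | $\mathrm K_aP(x)$, or $e:P(x)$ | $\mathrm K_aP(x)$, or $e:e:P(x)$ |

For height 3 we add the conjunct $\forall x.\,e:x\doteq x$.

**Lemma 3.** *Each of these translations maps a simple sentence to an equisatisfiable sentence of $\mathsf M^2$.*

*Proof.* At a state that verifies the translation, the translated atoms define a layered structure by Lemma 1. This structure satisfies the original sentence.

Conversely, take a countable layered model with domain $U$. Use two states $w,w'$, with every $R_a$ total and $R_\gamma$ the identity.

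At $w'$, let $\doteq$ be equality, interpret the predicates as in the layered model, and let there be no evidence. At $w$, let $\doteq$ be $\equiv_h$, keep the predicates of level $h$, and make all other predicates true of all tuples.

Let $\mathcal E_w(e)$ consist of the $U$-sentences $B$ such that $e:B$ translates a true atom. For height 3, add all sentences $P(u)$ with $P$ of level 1. Put $\mathcal E_w(!j)=\{j:B\mid B\in\mathcal E_w(j)\}$, and give the remaining terms no evidence.

No implication has evidence, so (E1) holds. Conditions (E2) and (E4) are immediate. Identities have evidence only in height 3, and only between $\equiv_2$-equivalent elements. Sentences that begin with an operator have no exposed parameters. So (E3) follows from the invariance of the predicates of level 2.

Finally, at $w$ every translated atom has the truth value of the original atom. ∎

### 4.2 The Upper Bounds

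Scott's reduction (see [9]) turns a layered sentence, in polynomial time, into an equisatisfiable *normal form*
$$\forall x\forall y\,\alpha\ \wedge\ \bigwedge_{i=1}^m\forall x\exists y\,\beta_i ,$$
where $\alpha$ and the $\beta_i$ are quantifier-free. It adds only unary predicates, to which we give level 1. We may assume that $m\ge1$ and that $\alpha(x,y)$ is equivalent to $\alpha(y,x)$. A normal form has *weight $n$* if its signature has at most $n$ predicates and its length is at most $2^n$.

The first step is to shrink the 2-classes.

**Lemma 4.** *A satisfiable normal form of weight $n$ has a model whose 2-classes have at most $N$ elements, for an explicit $N=2^{O(n)}$. For height 1, this bounds the whole model.*

*Proof.* See the Appendix. ∎

A small class can be treated as a single element.

**Lemma 5.** *A normal form $\varphi$ of weight $n$ and height $h\ge2$ can be transformed in time $2^{O(n)}$ into an equisatisfiable normal form $\varphi'$ of height $h-1$. The sentence $\varphi'$ has no one-sided predicates and at most $n$ predicates of level above 1. A model of $\varphi'$ of size $s$ yields a model of $\varphi$ of size at most $Ns$.*

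*Proof.* The new elements stand for 2-classes, whose members are numbered by integers from 1 to $N$. A unary predicate $U_p$ says that a class has a member numbered $p$.

Given numbers $p_x,p_y$ and a quantifier-free formula $\psi$, define $\psi^{p_xp_y}$ by the following replacements, where $z,z'\in\{x,y\}$.

- An atom of level above 1 is kept, and its level is lowered by one. Thus $\equiv_\ell$ becomes $\equiv_{\ell-1}$.
- The atom $z\equiv_1z'$ is kept if $p_z=p_{z'}$, and otherwise becomes $\bot$.
- A one-sided atom $R(z,z')$ becomes $R_{p_z}(z,z')$.
- The other atoms $P(z)$ and $R(z,z')$ of level 1 become $P_{p_z}(z)$ and $R_{p_zp_{z'}}(z,z')$.

All new predicates have level 1. Let $\varphi'$ be the conjunction of
$$\forall x\forall y\Bigl(U_1(x)\wedge U_1(y)\wedge\bigwedge_{p,p'}\bigl(U_p(x)\wedge U_{p'}(y)\to\alpha^{pp'}\bigr)\Bigr)$$
and, for all $i$ and $p$, of
$$\forall x\exists y\Bigl(U_p(x)\to\bigvee_{p'}\bigl(U_{p'}(y)\wedge\beta_i^{pp'}\bigr)\Bigr).$$
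The 2-classes of a model given by Lemma 4 form a model of $\varphi'$. Conversely, reading the replacements backwards turns a model of $\varphi'$ into a layered model of $\varphi$ on $\{(X,p)\mid U_p(X)\}$. ∎

Iterating Lemma 5 would cost one exponential for each level. The next lemma avoids this. The idea is that a conflict between two classes is always witnessed by small samples of them, so that only few subclasses of a class are irreplaceable.

**Lemma 6.** *Consider normal forms of height $h$ without one-sided predicates, with length and number of predicates at most $L$, and with at most $r$ binary predicates of level above 1. Their satisfiability is decidable in time $\exp_2(O(hL\,4^{rh}))$.*

*Proof.* See the Appendix. ∎

**Theorem 1.** *Satisfiability of layered sentences is 2NEXPTIME-complete for height 2. It is 3EXPTIME-complete for every fixed height $h\ge3$, and also when the height is part of the input. More precisely, the following hold for normal forms of weight $n$.*

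1. *For height 2, a satisfiable sentence has a model of size $\exp_2(O(n))$.*
2. *For any height, satisfiability is decidable in time $\exp_3(O(n^2))$.*

*Proof.* For item 1, Lemma 5 gives a normal form of height 1 and weight $2^{O(n)}$, to which we apply Lemma 4. For item 2, apply Lemma 5 once if $h\ge2$. Then apply Lemma 6 with $L=2^{O(n)}$ and $r,h\le n$. Hardness is Lemma 2, with any extra levels left unused. ∎

It remains to reduce $\mathsf M^2$ to layered sentences. Fix $\Phi\in\mathsf M^2$. A *renaming* is a map $\rho:\{x,y\}\to\{x,y\}$ applied to free variables. We use three finite sets:

- $\mathcal C$, the renamings of the subformulae of $\Phi$;
- $\mathcal D\subseteq\mathcal C$, the renamings of the subformulae that occur in the scope of a justification;
- $\mathcal J$, the subterms of the justification terms of $\Phi$.

An identity may be justified by a term outside $\mathcal J$. We therefore add a symbol $*$, read as "some term". Put $\bar j=j$ for $j\in\mathcal J$, and $\bar j=*$ for all other terms.

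Our signature has height 3, and the predicates of $\Phi$ have level 3. There is a binary predicate $[C]$ for each $C\in\mathcal C$, and for each expression $C=j:A$ with $j\in\mathcal J\cup\{*\}$ and $A\in\mathcal D$.

The predicate $[j:A]$ has level 2 if neither variable has a shielded free occurrence in $A$. If exactly one variable has such an occurrence, the predicate is one-sided and invariant in the other variable. All remaining predicates $[C]$ have level 1.

Write $[C]$ for $[C](x,y)$. Let $\Theta$ be the universal closure of all instances of the following schemes that belong to this signature.

- **(A1)** $[C\rho](x,y)\leftrightarrow[C](\rho x,\rho y)$.
- **(A2)** $[C]\leftrightarrow C$ if $C$ is atomic or $\bot$, with $\equiv_3$ in place of $\doteq$ on the right; and $[\,\cdot\,]$ commutes with $\to$, $\wedge$ and $\forall$.
- **(A3)** $[\mathrm K_aA]\to[A]$, and $[j:A]\to[A]\wedge[*:A]$.
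- **(A4)** $[j:(A\to B)]\wedge[k:A]\to[jk:B]$ for $jk\in\mathcal J$, and $[*:(A\to B)]\wedge[*:A]\to[*:B]$.
- **(A5)** $[j:A]\to[\,\overline{!j}:(j:A)]$ for $j:A\in\mathcal D$.
- **(A6)** $[*:A]\to x\equiv_2y$ if $A$ is $x\doteq y$ or $y\doteq x$.
- **(A7)** $x\equiv_2y\to([j:A]\leftrightarrow[j:A'])$ if $A$ and $A'$ differ only at exposed free occurrences of variables.

The sentence $\Theta$ has polynomial length and does not use $\equiv_1$. We write $A(u,v)$ for the result of substituting $u,v$ for $x,y$ in $A$.

**Lemma 7.** *For each layered model of $\Theta$ with domain $U$, there is an assignment $\mathcal E$ satisfying (E1)–(E3) such that, for all $j\in\mathcal J$, $A\in\mathcal D$ and $u,v\in U$,*
$$A(u,v)\in\mathcal E(j)\iff[j:A](u,v).$$

*Proof.* See the Appendix. ∎

Let $\mathcal C_x$ consist of the members of $\mathcal C$ in which $y$ is not free. The *profile* of an element $u$ is $\{C\in\mathcal C_x\mid[C](u,u)\}$. A set $Q$ is *realisable* if it is the set of all profiles in some layered model of $\Theta$. For a profile $\tau$, let $\tau_a$ be the set of its members that begin with $\mathrm K_a$. Put $Q_a=\{\tau_a\mid\tau\in Q\}$.

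**Lemma 8.** *The sentence $\Phi$ is satisfiable iff there is a family $\mathcal Q$ of realisable sets with the following properties.*

1. *Some profile in some member of $\mathcal Q$ contains $\Phi$.*
2. *If $\tau\in Q\in\mathcal Q$ and $\mathrm K_aA\in\mathcal C_x\setminus\tau$, then there are $\tau'\in Q'\in\mathcal Q$ with $Q'_a=Q_a$, $\tau'_a=\tau_a$ and $A\notin\tau'$.*

*Proof.* Suppose that $\Phi$ has a model. At each state $w$, interpret $\equiv_2$ by $\approx_w$, $\equiv_3$ by $\doteq$, and $[C]$ by the truth of $C$, reading $*$ as "some term". The structure is layered and satisfies (A6) and (A7), by Lemma 1 and the definition of $\approx_w$. The other axioms follow from the truth clauses and Definition 2.

Let $\mathcal Q$ consist of the sets of profiles obtained at the various states. States related by $R_a$ agree on all sentences that begin with $\mathrm K_a$. So a successor that falsifies $A$ at a given element provides the $Q'$ and $\tau'$ required in item 2.

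Conversely, let $\mathcal Q$ be given, and put $U=\mathbb N$. The states are the maps $w$ from $\mathbb N$ onto a member of $\mathcal Q$ that take each of their values infinitely often. Put $wR_aw'$ iff $w(u)_a=w'(u)_a$ for all $u$. Let $R_\gamma$ be the identity.

For each $w$, choose a countable model of $\Theta$ that realises the range of $w$. Map $\mathbb N$ onto it, sending each $u$ to an element of profile $w(u)$, and pull back all predicates except $\equiv_1$. Since $\Theta$ does not use equality, the result $\mathfrak A_w$ is a layered model of $\Theta$ in which $u$ has profile $w(u)$.

Interpret $\doteq$ and the predicates of $\Phi$ at $w$ as in $\mathfrak A_w$, and leave the other predicates empty. Obtain $\mathcal E_w$ from Lemma 7. This defines a model.

We show by induction on the length of $C\in\mathcal C$ that $w\Vdash C(u,v)$ iff $\mathfrak A_w\models[C](u,v)$. The classical cases follow from (A2). The case $j:A$ follows from Lemma 7 and (A3).

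For $C=\mathrm K_aA$, monodicity and (A1) let us assume that $C\in\mathcal C_x$ and $v=u$. If $C\in w(u)$ and $wR_aw'$, then $C\in w'(u)$, so $A\in w'(u)$ by (A3). Hence $w\Vdash C(u,u)$.

If $C\notin w(u)$, take $\tau'\in Q'$ from item 2. For each $\theta\in Q'_a$, the set $\{z\mid w(z)_a=\theta\}$ is infinite. Distribute it among the profiles of $Q'$ whose $a$-part is $\theta$, using each infinitely often and giving $u$ the profile $\tau'$. This defines an $R_a$-successor of $w$ that falsifies $A(u,u)$.

By item 1, some state verifies $\Phi$. ∎

**Theorem 2.** *The following hold for satisfiability in Genco's logic.*

1. *It is 3EXPTIME-complete for $\mathsf M^2$. Hardness holds for sentences without $\mathrm K$. It also holds for one-agent sentences in which operators are applied only to atoms.*
2. *It is 2NEXPTIME-complete for the sentences of $\mathsf M^2$ without justifications, even with one agent.*
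3. *It is 2NEXPTIME-complete for the sentences of $\mathsf M^2$ without $\mathrm K$ and without nested justifications.*

*Proof.* Hardness follows from Lemmas 2 and 3.

Let $\chi_\tau(x)$ be the quantifier-free description of a profile $\tau$. A set $Q$ is realisable iff
$$\Theta\wedge\forall x\bigvee_{\tau\in Q}\chi_\tau(x)\wedge\bigwedge_{\tau\in Q}\forall x\exists y\,\chi_\tau(y)$$
is satisfiable. Once $\Theta$ is put in normal form, this gives a normal form of weight polynomial in the length of $\Phi$. There are doubly exponentially many sets $Q$, so Theorem 1 lets us list the realisable ones in triply exponential time.

Now repeatedly delete the sets that violate item 2 of Lemma 8. What remains is the largest family satisfying that item, and we test item 1 on it. This proves the first upper bound.

If $\Phi$ has no justifications, then $\equiv_2$ plays no role and can be taken to be equality. If $\Phi$ has neither $\mathrm K$ nor nested justifications, then every $[j:A]$ has level 2. By (A2), every $[C]$ is then invariant under $\equiv_2$, and we can pass to the quotient by $\equiv_2$.

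In both cases, realisability is a satisfiability problem of height 2. By Theorem 1 we can guess $\mathcal Q$, together with a doubly exponential model for each of its members, and verify the guess. ∎

**Corollary 1.** *Take any calculus that is sound and complete for the valid sentences of $\mathsf M^2$ and whose proofs can be checked in polynomial time. There is an $\varepsilon>0$ such that infinitely many valid $A\in\mathsf M^2$ have no proof shorter than $\exp_2(|A|^\varepsilon)$.*

*Proof.* By the time hierarchy theorem, some language in 3EXPTIME cannot be decided in time $O(\exp_3(n))$. Since 3EXPTIME is closed under complement, this language reduces to validity in $\mathsf M^2$, with outputs of length at most $n^c$ for large $n$. If the claim failed for $\varepsilon=1/(2c)$, exhaustive proof search would decide the language in time $2^{O(\exp_2(\sqrt n))}$, a contradiction. ∎

## 5 Beyond the Monodic Fragment

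### 5.1 Related work: two variables and equivalence relations

Two-variable logic remains NEXPTIME-complete with one equivalence relation [11]. It is 2NEXPTIME-complete with two [10], and undecidable with three [11]. The result closest to Theorem 1 is that of Fiuk, Kieroński and Michielini [7]. They prove NEXPTIME-completeness for an arbitrary chain of equivalences, and undecidability for two independent chains of length two. Fiuk [6] studies such chains in the guarded fragment.

In those two-variable logics, the other binary predicates are unconstrained. Invariance of a unary predicate can be stated with two variables, but the usual statement for a binary predicate needs three. Theorem 1 measures the effect of building it in. Lemma 9 below shows that doing so makes the decidable two-equivalence logic of [10, 11] undecidable.

Several of our techniques are adapted from this literature. The three-layer redirection of witnesses and the notion of a king come from [9]. Shrinking classes one at a time comes from [11], and is used for chains in [7]. Lemma 4 extends it to one-sided predicates. Storing an exponentially long counter in an equivalence class is a device used in [10]. The main additions here are the invariant pointer in Lemma 2 and the sampling argument in Lemma 6.

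On the modal side, semantics for contingent identity go back at least to Parks [15]. Lemma 8 is an instance of the quasimodel method of Wolter and Zakharyaschev [16]. Artale, Hampson, Kontchakov, Mazzullo and Wolter [2] extend that method to non-rigid designators, keeping equality between variables rigid. The unrestricted two-variable fragment of quantified S5 is undecidable [12]. Theorem 3 below needs only one non-monodic formula.

The least evidence function in Lemma 7 follows Mkrtychev [14] and Kuznets [13]. For propositional justification logics with interacting agents, Achilleos [1] obtains NEXPTIME-completeness. Our lower bounds do not use the application of one justification to another at all.

### 5.2 Known identity

The relation defined by $\mathrm K_a\,x\doteq y$ is another equivalence relation, and it need not be comparable with justified identity. This is enough to build a grid.

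**Lemma 9.** *Consider classical structures in which $J$ and $F$ are equivalence relations, the unary predicates $Q_1,Q_2$ are invariant under $F$, and all further predicates are invariant under $J$. Satisfiability of equality-free two-variable sentences over these structures is undecidable, even if $F$ occurs only as $F(x,y)$.*

*Proof.* We reduce the problem of tiling the plane, which is undecidable [3]. Use $J$-invariant binary predicates $H,V$, and $J$-invariant unary predicates $P_1,P_2$ and one for each tile. Define a colour $c(x)\in\{0,1\}^2$ by letting $c_i(x)=1$ iff exactly one of $P_i(x)$ and $Q_i(x)$ holds. State the following, with addition taken in $\mathbb Z^2$.

- Every $J$-class and every $F$-class contains all four colours.
- If $c(y)=c(x)+(1,0)$, then $H(x,y)\leftrightarrow F(x,y)$.
- If $c(y)=c(x)+(0,1)$, then $V(x,y)\leftrightarrow F(x,y)$.
- Every element has exactly one tile, and tiles match along $H$ and $V$.

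A tiling gives a model on the pairs $(p,c)\in\mathbb Z^2\times\{0,1\}^2$. Let $J$ be equality of $p$, and let $F$ be equality of $p-c$. Let $P_i$ say that $p_i$ is odd, and $Q_i$ that $p_i-c_i$ is odd, so that $(p,c)$ has colour $c$. Read $H$, $V$ and the tiles from $p$.

Conversely, take a model. Each element is $J$-equivalent to one of colour $00$, whose $F$-class contains the colours $10$ and $01$. So each element has an $H$-successor and a $V$-successor.

Now suppose that $H(u,v)$ and $V(u,v')$. Choose $u_0,v_0,v'_0$ of colours $00,10,01$ in the $J$-classes of $u,v,v'$ respectively. By invariance, $H(u_0,v_0)$ and $V(u_0,v'_0)$, so the three elements lie in one $F$-class. Take $z$ of colour $11$ in that class. Then $V(v_0,z)$ and $H(v'_0,z)$, and hence $V(v,z)$ and $H(v',z)$.

We can therefore map the grid $\mathbb N^2$ homomorphically into the model, first along the axes and then square by square. This tiles the quadrant, and by compactness the plane can be tiled. ∎

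**Theorem 3.** *Satisfiability is undecidable for two-variable sentences that are monodic except for occurrences of $\mathrm K_a\,x\doteq y$. This holds with one agent, one justification term, and operators applied only to atoms.*

*Proof.* Translate $J(x,y)$ by $e:x\doteq y$, and the other $J$-invariant atoms $A$ by $e:A$. Translate $F(x,y)$ by $\mathrm K_a\,x\doteq y$, and $Q_i(x)$ by $\mathrm K_aQ_i(x)$. Add the conjunct $\forall x.\,e:x\doteq x$.

At a state that verifies the translation, Lemma 1 gives the required properties of $J$. The relation $F$ is the intersection of the identities at the accessible states. So it is an equivalence relation, and $\mathrm K_aQ_i(x)$ is invariant under it.

Conversely, given a countable classical model, use the two-state frame of Lemma 3. At $w$, make $\doteq$ and all predicates total. Let $\mathcal E_w(e)$ consist of those $B$ such that $e:B$ translates a true atom, and treat the other terms as in Lemma 3. At $w'$, interpret $\doteq$ by $F$, keep $Q_1$ and $Q_2$, make the other predicates total, and give no evidence. As in Lemma 3, this is a model in which each translated atom has its intended value at $w$. ∎

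Theorem 1 also settles a family of fragments that need not be monodic. Consider words $\sigma=a_1\dots a_m$ of agent names with no two adjacent letters equal, and write $\mathrm K_\sigma$ for $\mathrm K_{a_1}\cdots\mathrm K_{a_m}$. Let $G$ be a finite non-empty set of such words, closed under suffixes, including the empty one.

Let $\mathsf R(G)$ consist of the two-variable sentences built by connectives and quantifiers from the formulae $\mathrm K_\sigma A$, where $\sigma\in G$ and $A$ is a predicate atom or an identity. Call $G$ a *chain* if it is the set of suffixes of one word.

**Theorem 4.** *If $G$ is not a chain, satisfiability for $\mathsf R(G)$ is undecidable. If $G$ is a chain, it is NEXPTIME-complete for $|G|=1$, 2NEXPTIME-complete for $|G|=2$, and 3EXPTIME-complete for $|G|\ge3$.*

*Proof.* At any state, $\mathrm K_\sigma P$ defines the intersection of the interpretations of $P$ at the states reachable along $\sigma$. Hence $\mathrm K_\sigma\,x\doteq y$ defines an equivalence relation, under which $\mathrm K_\sigma P$ is invariant. By reflexivity, passing to a suffix of $\sigma$ can only enlarge these relations.

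To construct models, take all the words under consideration as states. Let the $R_a$-classes be the pairs $\{\sigma,\sigma a\}$, where $\sigma$ does not end in $a$. Let $R_\gamma$ be the identity, give no evidence, and evaluate at the empty word. The states reachable along $\sigma$ are $\sigma$ itself and some shorter words. Relations that are left unspecified below are total.

If $G$ is not a chain, it contains two distinct words $\sigma,\sigma'$ of the same length. In Lemma 9, express $J$ and the $J$-invariant predicates through $\mathrm K_\sigma$, and express $F,Q_1,Q_2$ through $\mathrm K_{\sigma'}$. Every state then defines a structure of the required kind. Conversely, every such countable structure is obtained by placing the first group at the state $\sigma$ and the second at $\sigma'$, with $J$ and $F$ as the respective identities.

Let $G$ be a chain with $h$ words, and let $\sigma_\ell$ be its word of length $h-\ell$. For the upper bounds, replace $\mathrm K_{\sigma_\ell}\,x\doteq y$ by $x\equiv_\ell y$, and $\mathrm K_{\sigma_\ell}P$ by a predicate $P^\ell$ of level $\ell$. Add the inclusions $P^\ell\subseteq P^{\ell+1}$. A model of the original sentence gives a layered model after taking the quotient by the finest equivalence. Conversely, interpret $\doteq$ and $P$ by $\equiv_\ell$ and $P^\ell$ at all words of length $h-\ell$.

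For the lower bounds, take a layered sentence of height $h$ without one-sided predicates. Prefix each atom of level $\ell$ by $\mathrm K_{\sigma_\ell}$, writing $\doteq$ for $\equiv_\ell$. A model of the translation gives a layered model as before. Conversely, place $\equiv_\ell$ and the predicates of level $\ell$ at the state $\sigma_\ell$. The claims now follow from Theorem 1 and, for $h=1$, from [9]. ∎

## Appendix

The *1-type* of an element $u$ is the assignment of truth values to the atoms $P(u)$ and $R(u,u)$.

**Lemma 4.** *A satisfiable normal form of weight $n$ has a model whose 2-classes have at most $N=2^{O(n)}$ elements.*

*Proof.* In this proof, "class" means 2-class. Take a countable model. For each element $u$ and each $i\le m$, choose a witness for $\beta_i$, and draw an *arrow* from $u$ to it unless it is $u$ itself.

Suppose that $v,v'\ne u$ lie in the same class and have the same 1-type. To *copy $(u,v)$ onto $(u,v')$* is to give $R(u,v')$ and $R(v',u)$ the former values of $R(u,v)$ and $R(v,u)$, for every $R$. Afterwards $(u,v')$ satisfies the quantifier-free formulae that $(u,v)$ satisfied. Copying preserves all 1-types, all predicates of level above 1, and the sentence $\forall x\forall y\,\alpha$.

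Put $d=2m4^n(m+1)^2$. For classes $X,Y$, let $S(Y,X)$ be the set of targets in $X$ of arrows that start in $Y$.

*Step 1: we arrange that $|S(Y,X)|\le d$ for all $X,Y$.* Fix an unordered pair of classes $X,Y$, possibly equal, and consider only the arrows from one to the other.

The *colour* of $v\in X$ consists of its class, its 1-type, and the set of one-sided $R$ such that $R(v,z)$ holds for $z\in Y$. Colours in $Y$ are defined symmetrically. There are at most $2\cdot4^n$ colours.

Let $D_0$ contain $m$ elements of each colour, or all of them if there are fewer. Let $D_1$ be $D_0$ together with the targets of its arrows. Obtain $D_2$ from $D_1$ in the same way. Then $|D_2|\le d$.

For each $u\in(X\cup Y)\setminus D_1$, choose a colour-preserving injection $g_u$ from its at most $m$ targets into $D_0$. Simultaneously copy each such pair $(u,v)$ onto $(u,g_u(v))$, and redirect the arrows accordingly. Since colours are preserved, the one-sided predicates do not change.

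Each altered pair has one end in $D_0$ and the other outside $D_1$, so it is altered only once. No arrow that starts in $D_1$ lies on such a pair. Hence all witnesses remain correct, and all targets now lie in $D_2$. Different pairs of classes involve different pairs of elements, so we can treat them all at once.

*Step 2: we shrink one class $X$.* Let $X_0$ consist of $S(X,X)$ and of $d$ elements of $X$ of each 1-type, or all of them if there are fewer. Call a class $Y\ne X$ *needed* if some arrow leads from $X_0$ into $Y$. Put
$$X'=X_0\cup\bigcup_{Y\text{ needed}}S(Y,X).$$
Then $|X'|\le N:=d(2^n+1)(1+md)$, which is $2^{O(n)}$ because $m\le2^n$.

For each class $Y\ne X$ that is not needed, choose an injection $g_Y:S(Y,X)\to X_0$ that preserves 1-types. Simultaneously, for *all* $u\in Y$ and $v\in S(Y,X)$, copy $(u,v)$ onto $(u,g_Y(v))$. Redirect the arrows from $Y$ to $X$ along $g_Y$. Finally, delete $X\setminus X'$.

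For one-sided $R$, the value of $R(u,g_Y(v))$ is unchanged, and the new value of $R(g_Y(v),u)$ is independent of $u\in Y$. So the structure is still layered.

Each altered pair joins $X_0$ to a class that is not needed. Hence no arrow that starts in $X'$ or in a needed class is affected, and the targets of these arrows survive. The redirected arrows are correct by construction. The bound of Step 1 is preserved.

*Step 3: we take a limit.* Apply Step 2 to all classes in turn. The atoms between two given elements change at most twice. Each arrow is redirected at most once, when the class of its target is treated, and its target survives from then on.

The surviving elements therefore carry a limit structure, in which each of them has its witnesses. Every finite part of the limit is a substructure of some stage. So the limit is layered and satisfies $\forall x\forall y\,\alpha$. ∎

**Lemma 6.** *For normal forms without one-sided predicates, with parameters $h,L,r$ as in Section 4.2, satisfiability is decidable in time $\exp_2(O(hL\,4^{rh}))$.*

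*Proof.* The classes of levels $1,\dots,h+1$, each tagged with its level, form a tree. Its root is the domain and its leaves are the singletons.

*Links and samples.* An *$\ell$-link* assigns truth values to $R(x,y)$ and $R(y,x)$ for all binary $R$ of level at least $\ell$. For $\ell\le h$, it is *proper* if it makes both $\equiv_\ell$-atoms false. By invariance, every ordered pair of $\ell$-classes has a well-defined $\ell$-link. For $\ell\ge2$ there are at most $q=4^r$ links.

For a set $S$, let $\langle S\rangle$ be the set of its non-empty subsets of size at most $q$. Let $S_1$ be the set of 1-types, and put $S_{\ell+1}=\langle S_\ell\rangle$. We call the members of these sets *samples*. For $\ell\le h+1$ we have
$$|S_\ell|\le Z:=2^{Lq^h}.$$

We define when an $\ell$-link *fits* a pair $(s,s')\in S_\ell\times S_\ell$. It fits a set of pairs if it fits each of them.

- A 1-link fits $(s,s')$ if $\alpha$ is true when the atoms in $x$ alone are evaluated by $s$, those in $y$ alone by $s'$, and the others by the link.
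- An $(\ell+1)$-link fits $(s,s')$ if it extends to a proper $\ell$-link that fits $s\times s'$.

Since $\alpha$ is symmetric, fitting is preserved when both the link and the pair are reversed. The key property is the following.

> **(†)** Let $S,S'\subseteq S_\ell$ be non-empty, and singletons if $\ell=1$. If an $(\ell+1)$-link fits $\langle S\rangle\times\langle S'\rangle$, then it extends to a proper $\ell$-link that fits $S\times S'$.

For $\ell=1$ this is the definition. For $\ell\ge2$, suppose that each of the at most $q$ proper extensions fails on some pair in $S\times S'$. Choose one such pair for each extension. Collect the first components into $s$ and the second components into $s'$. Then the given link does not fit $(s,s')\in\langle S\rangle\times\langle S'\rangle$, a contradiction.

*Labelled structures.* A *labelled structure* is a layered structure with the following additional data. Each $\ell$-class $X$ has a set $\mathrm{All}(X)\subseteq S_\ell$ and, if $\ell\ge2$, a set $\mathrm{Rep}(X)\subseteq S_\ell$. Some classes other than the root are marked as *kings*. We require four conditions.

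- **(L1)** For each element $u$, $\alpha(u,u)$ holds, and $\mathrm{All}(\{u\})$ at level 1 consists of the 1-type of $u$.
- **(L2)** If $X'$ is a child of $X$, then $\langle\mathrm{All}(X')\rangle\subseteq\mathrm{All}(X)$. If $X'$ is not a king, then also $\langle\mathrm{All}(X')\rangle\subseteq\mathrm{Rep}(X)$.
- **(L3)** The link of two distinct $\ell$-classes $X,Y$ fits $\mathrm{All}(X)\times\mathrm{All}(Y)$.
- **(L4)** For $X$ of level at least 2, the link of $(X,X)$ fits $\mathrm{Rep}(X)\times\mathrm{Rep}(X)$.

By (L1) and (L3), a labelled structure satisfies $\forall x\forall y\,\alpha$. Every non-empty subset inherits labels and marks, and is again a labelled structure.

A non-empty subset is *closed* if, whenever it meets a class, it meets every child of that class that is a king. Closedness is transitive. A closed subset is also closed in every intermediate substructure.

*Claim 1. Every model of the normal form can be labelled so that each element lies in a closed subset of size at most $Z'=(Z+1)^h$.*

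Define $\mathrm{All}$ on the leaves by (L1). For any other class $X$, let $\mathrm{All}(X)$ be the union of the sets $\langle\mathrm{All}(X')\rangle$ over the children $X'$ of $X$. Let $\mathrm{Rep}(X)$ consist of the samples contributed by at least two children. Mark a child as a king if it contributes a sample that no other child contributes. Then (L2) holds, and each class has at most $Z$ kings among its children.

Condition (L3) follows by induction on $\ell$. At level 1 it is the truth of $\alpha$. At a higher level, samples of distinct classes are contributed by distinct children, and the link of those children is the required proper extension. The same argument gives (L4), because any two samples in $\mathrm{Rep}(X)$, equal or not, can be taken from two distinct children.

Given an element $u$, descend from the root. In each selected class, select all children that are kings, and one further child, which contains $u$ if the class does. The selected leaves form a closed set that contains $u$ and has size at most $Z'$.

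*Claim 2. Let finite labelled structures $A$ and $D$ intersect in a common labelled substructure $C$ that is closed in both. Then $A\cup D$ carries a labelled structure that has $A$ and $D$ as closed substructures.*

Glue the two trees along the classes that meet $C$, keeping labels, marks and 1-types. Keep the link of every pair of classes that both belong to $A$ or both belong to $D$. The two structures agree on the pairs that they share.

The remaining pairs consist of an $\ell$-class $X$ that belongs only to $A$ and an $\ell$-class $Y$ that belongs only to $D$. We define their links from the root downwards. Let $X^+,Y^+$ be the parents, whose link is already defined.

If $X^+\ne Y^+$, that link fits $\mathrm{All}(X^+)\times\mathrm{All}(Y^+)$. If $X^+=Y^+$, the common parent meets $C$. Since $C$ is closed, neither $X$ nor $Y$ is then a king, and (L4) applies. In both cases, (L2) shows that the link of the parents fits $\langle\mathrm{All}(X)\rangle\times\langle\mathrm{All}(Y)\rangle$.

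By (†), it has a proper extension that fits $\mathrm{All}(X)\times\mathrm{All}(Y)$. Assign this extension to $(X,Y)$ and its reverse to $(Y,X)$.

Every link now extends the link of the parents, and the links of distinct classes are proper. So the links define a layered structure whose tree is the glued tree, and (L1)–(L4) hold.

If a king belongs only to $D$, its parent does not meet $C$, and so does not meet $A$. Hence $A$ is closed. The same argument applies to $D$.

*The criterion.* Let $\mathcal F$ be a family of labelled structures of size at most $Z'$, taken up to isomorphism. Say that $\mathcal F$ *covers* a labelled structure if each element lies in a closed subset that belongs to $\mathcal F$.

Call $\mathcal F$ *self-supporting* if, for all $C\in\mathcal F$, $u\in C$ and $i\le m$, there is a labelled structure $D$ such that:

- $|D|\le2Z'$, and $\mathcal F$ covers $D$;
- $C$ is a closed substructure of $D$;
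- $\beta_i(u,v)$ holds for some $v\in D$.

We show that the sentence is satisfiable iff a non-empty self-supporting family exists.

Given a model, label it by Claim 1, and let $\mathcal F$ consist of its closed subsets of size at most $Z'$. For $D$, take the union of $C$ with such a subset that contains a witness.

Conversely, start with a member of $\mathcal F$, and build an increasing chain of finite structures covered by $\mathcal F$. To give an element $u$ a witness for $\beta_i$, choose a closed subset $C\in\mathcal F$ that contains $u$. Attach a fresh copy of the corresponding $D$ over $C$, using Claim 2. The result is covered, because closedness is transitive. If we eventually treat every pair $(u,i)$, the union of the chain is a model.

*The running time.* A labelled structure of size at most $2Z'$ is described by $2^{O(hLq^h)}$ bits. We can therefore enumerate these structures, their subsets and the maps between them, and evaluate all the conditions above, in time $\exp_2(O(hLq^h))$.

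Start with all labelled structures of size at most $Z'$, and repeatedly delete those that lack a required $D$. The requirement is monotone in $\mathcal F$, so this computes the largest self-supporting family within the same bound. ∎

**Lemma 7.** *For each layered model of $\Theta$, there is an assignment $\mathcal E$ satisfying (E1)–(E3) such that $A(u,v)\in\mathcal E(j)$ iff $[j:A](u,v)$, for all $j\in\mathcal J$ and $A\in\mathcal D$.*

*Proof.* For $U$-sentences, write $B\sim B'$ if they differ only at exposed occurrences of parameters, and corresponding parameters are $\equiv_2$-equivalent.

*Coherence.* We first show that, for $A,A'\in\mathcal D$ and $j\in\mathcal J\cup\{*\}$,
$$A(u,v)\sim A'(u',v')\quad\text{implies}\quad[j:A](u,v)\leftrightarrow[j:A'](u',v').$$
By (A1), we may swap the variables of $A'$ together with $u',v'$. Also by (A1), $[j:A]$ does not depend on a variable that is not free in $A$. There are three cases.

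1. *The parameters meet two 2-classes.* After a swap if necessary, $u\equiv_2u'$ and $v\equiv_2v'$. The class of a parameter determines the variable in its place, so $A=A'$. A variable with a shielded free occurrence has the same value on both sides. In any other variable, $[j:A]$ is invariant under $\equiv_2$.

2. *The parameters lie in one 2-class, and two distinct parameters have shielded occurrences.* After a swap if necessary, $u=u'\ne v=v'$. So $A$ and $A'$ agree at their shielded occurrences, and (A7) applies.

3. *Otherwise.* Let $z$ be the unique parameter with a shielded occurrence, if there is one. If not, let $z$ be any parameter, or any element if there are no parameters. Each variable is either not free, or already has value $z$, or can be moved to $z$ by invariance. So we may replace all of $u,v,u',v'$ by $z$. Identifying $y$ with $x$ turns $A$ and $A'$ into the same formula, and (A1) applies.

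*The assignment.* Let $\mathcal E$ be the least assignment that is closed under (E1), (E2) and $\sim$, and that has $A(u,v)\in\mathcal E(j)$ whenever $j\in\mathcal J$ and $[j:A](u,v)$.

We prove two statements by induction on the generation of $B\in\mathcal E(j)$, for arbitrary terms $j$.

- **(i)** Either $B$ begins with a justification operator, or $B\sim A(u,v)$ for some $A\in\mathcal D$ and some $u,v$.
- **(ii)** Whenever $B\sim A(u,v)$ with $A\in\mathcal D$, we have $[\bar j:A](u,v)$.

For the initial sentences, (i) is immediate and (ii) follows from coherence. Both statements are preserved by $\sim$.

Suppose that $j:B\in\mathcal E(!j)$ is obtained from $B\in\mathcal E(j)$. Statement (i) is clear. If $j:B\sim A(u,v)$, then the two sentences are equal, since they have no exposed parameters. So $A=j:A'$ with $j\in\mathcal J$, $A'\in\mathcal D$ and $B=A'(u,v)$. The induction hypothesis gives $[j:A'](u,v)$, and (A5) gives (ii).

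Suppose that $B_2\in\mathcal E(jk)$ is obtained from $B_1\to B_2\in\mathcal E(j)$ and $B_1\in\mathcal E(k)$. By (i), $B_1\to B_2\sim(A_1\to A_2)(u,v)$ for some $A_1\to A_2\in\mathcal D$. By (ii), both $[\bar j:(A_1\to A_2)]$ and $[\bar k:A_1]$ hold of $(u,v)$.

If $jk\in\mathcal J$, we apply the first part of (A4). Otherwise we pass to $*$ by (A3) and apply the second part. In both cases $[\overline{jk}:A_2](u,v)$ holds. Since $B_2\sim A_2(u,v)$, statement (i) follows, and coherence gives (ii).

Statement (ii) and the definition of $\mathcal E$ give the required equivalence. It remains to verify (E3). Suppose that $u\doteq v\in\mathcal E(k)$. By (i), this sentence is $\sim$-equivalent to an instance of an identity $A\in\mathcal D$. If $A$ has the same variable on both sides, then $u\equiv_2v$ directly. Otherwise $u\equiv_2v$ follows from (ii), (A3) and (A6). Closure under $\sim$ therefore implies (E3). ∎

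## References

1. A. Achilleos. NEXP-completeness and universal hardness results for justification logic. *CSR 2015*. arXiv:1503.00362.
2. A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo, F. Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165.
3. R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66, 1966.
4. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
5. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
6. O. Fiuk. The guarded fragment with nested equivalences. arXiv:2605.15072.
7. O. Fiuk, E. Kieroński, V. Michielini. Two-variable logic for hierarchically partitioned and ordered data. *KR 2025*. arXiv:2512.09508.
8. F. A. Genco. A logic of knowledge and justifications, with an application to computational trust. arXiv:2405.15647, revised version.
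9. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic* 3, 1997.
10. E. Kieroński, J. Michaliszyn, I. Pratt-Hartmann, L. Tendera. Two-variable first-order logic with equivalence closure. *SIAM Journal on Computing* 43, 2014.
11. E. Kieroński, M. Otto. Small substructures and decidability issues for first-order logic with two variables. *Journal of Symbolic Logic* 77, 2012.
12. R. Kontchakov, A. Kurucz, M. Zakharyaschev. Undecidability of first-order intuitionistic and modal logics with two variables. *Bulletin of Symbolic Logic* 11, 2005.
13. R. Kuznets. On the complexity of explicit modal logics. *CSL 2000*.
14. A. Mkrtychev. Models for the logic of proofs. *LFCS 1997*.
15. Z. Parks. Semantics for contingent identity systems. *Notre Dame Journal of Formal Logic* 15, 1974.
16. F. Wolter, M. Zakharyaschev. Decidable fragments of first-order modal logics. *Journal of Symbolic Logic* 66, 2001.
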